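# The exact cost of the ambient dimension in projected quantile ridge regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou et al. (2021) bound the squared prediction error of randomly projected quantile ridge regression by an expression containing a factor $K$ that grows with the number of covariates. We study the worst case over the projections that they allow, for bounded covariates and coefficients and an error density that is bounded above and, near zero, below. Their expression, truncated at the projection dimension, bounds the excess check loss, and $K$ times it bounds the squared error. For regularly decaying spectra and under mild conditions on the dimensions, both bounds are attained up to constants until they become trivial, however the penalty is tuned. The factor therefore cannot be removed, and the squared error pays it a second time. Related lower bounds hold for leverage-score column sampling and for oblivious projections that leave some covariates untouched.

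**KEYWORDS** check loss, lower bound, quantile regression, random projection, ridge penalty

## 1 | INTRODUCTION

A regression on $p$ covariates can be made cheaper by replacing them with $s$ random linear combinations. For least squares, the statistical price was analysed by Maillard and Munos (2012) and Slawski (2018), among others. Zhou et al. (2021) treated ridge-penalized quantile regression. They require only two properties of the projection, taken from Wang et al. (2018): it embeds the leading $r$-dimensional eigenspace of the design, and it preserves matrix products with accuracy $\kappa$. Their bound has an unusual feature. It contains the factor
$$K=\{1+\kappa(p-r)\}^{1/2},$$
so it deteriorates with $p$ even when the design has rank two. It is natural to suspect that a better proof would remove this factor.

We show that the factor is necessary, and that the squared error needs a second one. Let $B_n$ denote their bound, optimized over its free parameter and with its effective dimension truncated at $s$. Their global curvature assumption has to be replaced by a local one, for a reason given in Section 2. For regular spectra, $4\le r\le s-4$ and $p\ge2s$, the worst-case performance of the optimally tuned estimator is then
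$$\text{excess check loss}\asymp\min(B_n,1),\qquad \text{squared prediction error}\asymp\min(KB_n,1).$$
The effect also occurs for ordinary projections. If one covariate is kept and the others receive a Gaussian projection, there is a design of rank two on which every penalty level gives squared error at least of order $\min\{p/(ns),1\}$. Without projection the error is $O(1/n)$.

The closest lower bounds that we know are those of Lacotte and Pilanci (2020), who use the same penalty. They concern Euclidean recovery of the unprojected solution, and do not address prediction with a retuned penalty. The bounds of Kacham and Woodruff (2022) and Epperly and Webber (2026) concern quadratic objectives. Existing fast upper bounds for Lipschitz losses typically clip the predictions (Della Vecchia et al., 2022; Steinwart & Christmann, 2011), or assume a uniformly bounded class or an equivalence of moments (Alquier et al., 2019; Chinot et al., 2020). Here predictions can be of size $K$, and a Bernstein constant of that size would spoil the bound on the excess loss.

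Several ideas are borrowed. Our upper bound combines the offset symmetrization of Liang et al. (2015) with the integration by parts of Stein (1981). The use of rare design points against linear predictors of large norm is in the spirit of Shamir (2015) and Vaškevičius and Zhivotovskiy (2023), and the accumulation of small biases over many groups goes back to Neyman and Scott (1948). We combine the last two ideas with a property of the check loss: an observation has bounded influence, so a rare point can be sampled many times and still be predicted badly.

## 2 | WORST-CASE RISK OF THE PROJECTED ESTIMATOR

We observe $n$ independent copies of $(y,\mathbf x)$, where $y=\mathbf x^\top\boldsymbol\beta_0+\epsilon$ and $P(\epsilon\le0|\mathbf x)=\tau\in(0,1)$. Let $\rho_\tau(t)=t(\tau-I\{t\le0\})$. For a $p\times s$ matrix $\mathbf S$, let $V$ be its column space and $\Pi_V$ the orthogonal projector onto $V$. Zhou et al. (2021) penalize $\|\mathbf S\boldsymbol\alpha\|^2$, so their estimator is
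$$\tilde{\boldsymbol\beta}=\arg\min_{\boldsymbol\beta\in V}\sum_{i=1}^n\rho_\tau(y_i-\mathbf x_i^\top\boldsymbol\beta)+n\lambda\|\boldsymbol\beta\|^2.\tag{1}$$
With $\boldsymbol\Sigma=E[\mathbf x\mathbf x^\top]$, define the excess loss and the risk by
$$\mathcal E(\boldsymbol\beta)=E[\rho_\tau(y-\mathbf x^\top\boldsymbol\beta)-\rho_\tau(\epsilon)],\qquad\mathcal R(\boldsymbol\beta)=\|\boldsymbol\Sigma^{1/2}(\boldsymbol\beta-\boldsymbol\beta_0)\|^2.$$
Their Assumption (A) asks that $\mathcal E\ge c\mathcal R$ on all of $\mathbb R^p$. Since the check loss is Lipschitz, $\mathcal E\le\mathcal R^{1/2}$, so this can hold only if $\boldsymbol\Sigma=0$. We use the customary local condition in its place and keep their Assumption (B).

**Assumption (A′).** The conditional density of $\epsilon$ given $\mathbf x$ is at least $\underline f>0$ on $[-1,1]$.

**Assumption (B).** This density is at most $\bar f$ everywhere.

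Let $\Delta=\mathbf x^\top(\boldsymbol\beta-\boldsymbol\beta_0)$, and let $F(\cdot|\mathbf x)$ be the conditional distribution function of $\epsilon$. The identity of Knight (1998) gives $\mathcal E(\boldsymbol\beta)=E\int_0^\Delta\{F(t|\mathbf x)-F(0|\mathbf x)\}dt$. Hence
$$(\underline f/2)\,E\min(\Delta^2,|\Delta|)\le\mathcal E(\boldsymbol\beta)\le(\bar f/2)\,\mathcal R(\boldsymbol\beta).\tag{2}$$

Fix $\sigma_1\ge\dots\ge\sigma_p\ge0$ with sum at most one and $\sigma_4>0$, and write $s_j=\sum_{i\ge j}\sigma_i$. Let $\mathcal P$ be the class of models satisfying (A′) and (B) in which $\|\mathbf x\|\le1$, $\|\boldsymbol\beta_0\|\le1$ and the $j$th largest eigenvalue of $\boldsymbol\Sigma$ is at most $\sigma_j$. For the lower bounds we assume $\underline f\le\theta:=\tau(1-\tau)/4$ and $\bar f\ge1$.

Fix also $r\le s$, $\kappa\in(0,1)$ and $\nu\in(0,1/4)$. A random matrix $\mathbf S$, independent of the sample, is *admissible* for a model if there is a matrix $\mathbf U_1$ of $r$ leading orthonormal eigenvectors of $\boldsymbol\Sigma$ with the following subspace embedding and matrix multiplication properties.

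- **SEP.** With probability at least $1-\nu$, $\|\mathbf U_1^\top\mathbf S\mathbf S^\top\mathbf U_1-\mathbf I\|_{op}\le1/2$.
- **MMP.** For each fixed $\mathbf B$, with probability at least $1-\nu$, $\|\mathbf U_1^\top\mathbf S\mathbf S^\top\mathbf B-\mathbf U_1^\top\mathbf B\|_F^2\le\kappa\|\mathbf B\|_F^2$.

Put $N(\mu)=\sum_{j\le s}\sigma_j/(\sigma_j+\mu)$, $A_n(u)=u\{N(u^2)/n\}^{1/2}$ and
$$B_n=\inf_{u\ge n^{-1/2}}\{KA_n(u)+(A_n(u)/u)^2\}+\sigma_{r+1}+\kappa s_{r+1}.$$
This is the bound in theorem 1 of Zhou et al. (2021), except that the sum defining $N$ stops at $s$ instead of $p$. Below, $c$ and $C$ are positive constants that may change between occurrences. They depend only on $\tau,\underline f,\bar f,\nu$ and, in the lower bounds, on $\sigma_4$.

**Theorem 1.** *Take a model in $\mathcal P$, an admissible $\mathbf S$ and $\lambda=B_n/K^2$. With probability at least $1-4\nu$,*
$$\mathcal E(\tilde{\boldsymbol\beta})\le CB_n,\qquad\mathcal R(\tilde{\boldsymbol\beta})\le CKB_n.$$
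*For $\lambda=1$, both quantities are always at most $4$.*

The main result is the converse.

**Theorem 2.** *Suppose $4\le r\le s-4$, $p\ge2s$ and $n\ge4/\sigma_4$. Let*
$$d_n=\max\{j\le s:n\sigma_j\ge\max(1,j/K^2)\},\qquad b_n=\frac{d_n+K\sqrt{d_n}}n+\sigma_{r+5}+\kappa s_{r+5}.$$
*There are a model in $\mathcal P$ and an admissible $\mathbf S$ such that, with probability at least $1-\nu$,*
$$\inf_{\lambda>0}\mathcal E(\tilde{\boldsymbol\beta})\ge c\min(b_n,1),\qquad\inf_{\lambda>0}\mathcal R(\tilde{\boldsymbol\beta})\ge c\min(Kb_n,1).\tag{3}$$
*Suppose further that the spectrum is regular, in the sense that*
$$s_{j+1}\le C_0\,j\sigma_{j+1}\quad(1\le j<p),\qquad\sigma_{r+1}\le C_0\sigma_{r+5}.\tag{4}$$
*Then (3) holds with $B_n$ in place of $b_n$, and with $c$ depending also on $C_0$.*

Condition (4) covers geometric decay and polynomial decay with exponent greater than one. The projection in Theorem 2 is built for the purpose, but the terms involving $n$ also arise for familiar ones.

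**Theorem 3.** *Suppose $2\le d\le s\le p/2$ and $n\sigma_d\ge\max(1,d/K_0^2)$, where $K_0=(p/s)^{1/2}$. In each case below there is a model in $\mathcal P$ with $\operatorname{rank}\boldsymbol\Sigma\le d$ for which, with probability at least $1-\nu$, (3) holds with $K_0$ in place of $K$ and $(d+K_0\sqrt d)/n$ in place of $b_n$.*

*(a) $\mathbf S$ has any given distribution, is independent of the sample, and its column space contains a fixed subspace of dimension $d-1$.*

*(b) Every column of $\mathbf S$ is a multiple of a coordinate vector, and the inequality in SEP holds for some $r\ge d$. In this case one model and one event serve for all such matrices.*

The proofs rest on three lemmas. The first is for the upper bound. Let $H(t)=\sqrt{1+t^2}-1$. This function is convex and 1-Lipschitz, and
$$H(t)\le\min(t^2,|t|),\quad H(t+t')\le2H(t)+2H(t'),\quad 0<H''\le1,\quad H+H''\ge1/3.\tag{5}$$
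The last inequality holds because $H''\ge2^{-3/2}$ on $[-1,1]$ and $H\ge\sqrt2-1$ elsewhere. We write $P$ and $P_n$ for population and sample averages.

**Lemma 1.** Fix a subspace $V$ of dimension at most $s$, a vector $\breve{\boldsymbol\beta}$, and $a_0=\underline f/8$. Let $\ell_{\mathbf h}=\rho_\tau(y-\mathbf x^\top(\breve{\boldsymbol\beta}+\mathbf h))-\rho_\tau(y-\mathbf x^\top\breve{\boldsymbol\beta})$, $H_{\mathbf h}=H(\mathbf x^\top\mathbf h)$ and
$$W_\lambda=\sup_{\mathbf h\in V}\{(P-P_n)\ell_{\mathbf h}-a_0PH_{\mathbf h}-\lambda\|\mathbf h\|^2\}.$$
For all $\lambda>0$ and $u\ge n^{-1/2}$, we have $EW_\lambda\le CA_n(u)^2(\lambda^{-1}+u^{-2})$.

*Proof of Lemma 1.* Put $\phi_{\mathbf h}=\ell_{\mathbf h}-a_0H_{\mathbf h}/2$. The expression in braces equals
$$(P-P_n)\phi_{\mathbf h}-(a_0/2)(P+P_n)H_{\mathbf h}-\lambda\|\mathbf h\|^2.$$
By Jensen's inequality we may replace $P$ by the average over an independent sample. The middle term is then invariant under exchanges between the two samples. With Rademacher signs $w_i$, this gives
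$$EW_\lambda\le E\sup_{\mathbf h\in V}\Big\{\frac2n\sum_iw_i\phi_{\mathbf h}(y_i,\mathbf x_i)-a_0P_nH_{\mathbf h}-\lambda\|\mathbf h\|^2\Big\}.$$

The function $2\phi_{\mathbf h}$ is Lipschitz in $\mathbf x^\top\mathbf h$ with constant $3\le4\sqrt{2/\pi}$. The contraction argument (Ledoux & Talagrand, 1991) treats one sign at a time, so it applies in the presence of an additive term that does not involve the signs. We apply it, and then use Jensen's inequality to pass to standard normal multipliers $\xi_i=w_i|\xi_i|$. The result is $EW_\lambda\le E\Phi_\lambda$, where $\mathbf z_i=\Pi_V\mathbf x_i$ and
$$\Phi_\lambda=\max_{\mathbf h\in\mathbb R^p}\Big\{\frac4n\sum_i\xi_i\mathbf z_i^\top\mathbf h-\frac{a_0}n\sum_iH(\mathbf z_i^\top\mathbf h)-\lambda\|\mathbf h\|^2\Big\}.$$

Set $\mu=\max(\lambda,48u^2/a_0)$. Convexity gives $H(tv)\ge tH(v)$ for $t\ge1$. Rescaling $\mathbf h$ by $\mu/\lambda$ therefore shows that $\Phi_\lambda\le(\mu/\lambda)\Phi_\mu$.

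Let $\hat{\mathbf h}$ attain $\Phi_\mu$, and let $H_i,H_i''$ be the values of $H,H''$ at $\mathbf z_i^\top\hat{\mathbf h}$. Define
$$T=\frac4n\sum_i\xi_i\mathbf z_i^\top\hat{\mathbf h},\qquad\mathbf G=\frac1n\sum_iH_i''\mathbf z_i\mathbf z_i^\top,\qquad\mathbf M=a_0\mathbf G+2\mu\mathbf I.$$
Clearly $\Phi_\mu\le T$. Since $\Phi_\mu\ge0$, also $n^{-1}\sum_iH_i\le T/a_0$. The implicit function theorem gives $\partial\hat{\mathbf h}/\partial\xi_i=(4/n)\mathbf M^{-1}\mathbf z_i$. These derivatives are bounded, so $T$ is integrable and Gaussian integration by parts is valid. Using $1\le3(H_i''+H_i)$ and $\mathbf z_i^\top\mathbf M^{-1}\mathbf z_i\le1/(2\mu)$, we obtain
$$ET=\frac{16}{n^2}E\sum_i\mathbf z_i^\top\mathbf M^{-1}\mathbf z_i\le\frac{48}nE\operatorname{tr}(\mathbf G\mathbf M^{-1})+\frac{24}{a_0n\mu}ET.$$
The last term is at most $ET/2$.

The map $\mathbf A\mapsto\operatorname{tr}\{\mathbf A(\mathbf A+\mu\mathbf I)^{-1}\}$ is increasing and concave, and $E\mathbf G\preceq\Pi_V\boldsymbol\Sigma\Pi_V$. The latter matrix has rank at most $s$, and its $j$th eigenvalue is at most $\sigma_j$. Hence $E\operatorname{tr}(\mathbf G\mathbf M^{-1})\le N(\mu)/a_0\le N(u^2)/a_0$. Altogether,
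$$EW_\lambda\le\Big(1+\frac{48u^2}{a_0\lambda}\Big)\frac{96N(u^2)}{a_0n}.\qquad\square$$

In all the lower bounds, $\epsilon$ is independent of $\mathbf x$ and has density
$$f=\tau I_{[-1,0)}+\theta I_{[0,1]}+(1-\tau-\theta)I_{(n,n+1]}.\tag{6}$$
The design has finitely many atoms, and any unassigned probability is placed at $\mathbf x=\mathbf 0$. We set $q_0=\sigma_4/8$, $\nu'=\nu/8$ and $\Delta(\mathbf x)=\mathbf x^\top(\tilde{\boldsymbol\beta}-\boldsymbol\beta_0)$.

For $L\ge1$, call $\tilde{\boldsymbol\beta}$ *$(L,b)$-bad* if $\mathcal E(\tilde{\boldsymbol\beta})\ge c\min(b,1)$ and $\mathcal R(\tilde{\boldsymbol\beta})\ge c\min(Lb,1)$. By (2), either of the following is sufficient:

- $|\Delta|\ge c$ at an atom of probability at least $c$;
- $|\Delta|\ge cL$ at an atom of probability at least $cb/L$.

The one-sided derivatives of (1) at its minimizer are nonnegative. Thus, for $\mathbf h\in V$ with $\mathbf x_i^\top\mathbf h\ge0$ for every $i$,
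$$\sum_i\mathbf x_i^\top\mathbf h\,\big(\tau-I\{\epsilon_i\le\Delta(\mathbf x_i)\}\big)\le2n\lambda\,\tilde{\boldsymbol\beta}^\top\mathbf h.\tag{7}$$
The next lemma uses two atoms to defeat all large penalties.

**Lemma 2.** Let $L\ge1$ and $0\le\lambda_0\le1/L$. Let $\mathbf v_1,\mathbf v_2$ be orthonormal, with $\boldsymbol\beta_0^\top\mathbf v_1=1/2$ and $\boldsymbol\beta_0^\top\mathbf v_2=0$. Give the atom $(\mathbf v_1+\mathbf v_2/L)/2$ probability $q_0$. Give the atom $\mathbf v_2$ probability $\nu'q_0\lambda_0L/4$ if $\lambda_0>0$, and $\nu'q_0/n$ if $\lambda_0=0$.

Consider the subspaces $V$ such that $\mathbf v_2\in V$, $\|\Pi_V\mathbf v_1\|\le1/L$, and all other atoms are orthogonal to $\mathbf v_2$ and $\Pi_V\mathbf v_1$. With probability at least $1-\nu'$, for all such $V$ and all $\lambda>\lambda_0$, the estimator is $(L,\lambda_0L^2)$-bad if $\lambda_0>0$ and $(L,L/n)$-bad if $\lambda_0=0$.

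*Proof of Lemma 2.* Let $m$ count the observations at $\mathbf v_2$. In both cases, Markov's inequality gives $m\le n\lambda_0L/4$ with probability at least $1-\nu'$. Work on this event and put $t_j=\mathbf v_j^\top\tilde{\boldsymbol\beta}$. If $t_2\ge L/8$, the atom $\mathbf v_2$ gives the conclusion. So assume $t_2<L/8$.

Suppose that $t_1\ge1/4$. Then $\Pi_V\mathbf v_1\ne\mathbf 0$, and we can take
$$\mathbf h=L\mathbf v_2-\Pi_V\mathbf v_1/\|\Pi_V\mathbf v_1\|^2\in V.$$
We have $\mathbf v_1^\top\mathbf h=-1$ and $\mathbf v_2^\top\mathbf h=L$, so $\mathbf h$ is orthogonal to every atom except $\mathbf v_2$. Also $\tilde{\boldsymbol\beta}^\top\mathbf h\le Lt_2-L^2t_1<-L^2/8$. Now (7) gives $-mL<-n\lambda L^2/4$, a contradiction.

Hence $t_1<1/4$, and the error at the first atom is $(t_1-1/2+t_2/L)/2<-1/16$. □

Small penalties are defeated by many sample quantiles, each biased upward because of the shape of (6). One rare atom adds up their biases.

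**Lemma 3.** Let $L\ge1$, $\varrho\in(0,1]$ and $d\ge2$ satisfy $n\sigma_d\ge\max(1,\varrho d/L^2)$, and let $\mathbf v_1,\dots,\mathbf v_d$ be orthonormal. There is a model in $\mathcal P$, with $\operatorname{range}\boldsymbol\Sigma=\operatorname{span}(\mathbf v_1,\dots,\mathbf v_{d'})$ for some $2\le d'\le d$, that has the following property. With probability at least $1-\nu/2$, the estimator is $(L,(d+L\sqrt d)/n)$-bad for all $\lambda>0$ and all $V$ that contain $\mathbf v_2,\dots,\mathbf v_{d'}$ and satisfy $\|\Pi_V\mathbf v_1\|\le1/L$. The constants may depend on $\varrho$.

*Proof of Lemma 3.* Take $\boldsymbol\beta_0=\mathbf v_1/2$. We will choose a small constant $\eta\le\theta/8$, and then large constants $k_0$ and $J_0\ge2/\sigma_4$. Let $J=\lfloor\varrho d/(4k_0)\rfloor$. If $J<J_0$, then $d\le C$, and Lemma 2 with $\lambda_0=0$ suffices. Its design has rank two and trace at most $2q_0$, so the model belongs to $\mathcal P$.

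Assume $J\ge J_0$. From $1/n\le\sigma_d\le1/d$ we get $d\le n$. Therefore $n/(4J)\ge k_0$, $J+2\le d$ and $n\sigma_{J+2}\ge\max(1,J/L^2)$. Define
$$(k,a,b)=\begin{cases}\big(n/(4J),\ J/(L\sqrt n),\ J/(2n)\big)&\text{if }J>L^2\quad\text{(Case 1)},\\ \big(1,\ 1,\ L\sqrt J/n\big)&\text{if }J\le L^2\quad\text{(Case 2)}.\end{cases}$$
In both cases $b=La\sqrt{Jk}/n$ and $c(d+L\sqrt d)/n\le b\le L$. Also $a^2k/n\le\sigma_{J+2}$ and $a\le1$; in Case 1 the latter follows from $a^2\le J\sigma_{J+2}$.

Write $\mathbf g_j=\mathbf v_{j+2}$ for $j\le J$, and $\bar{\mathbf g}=J^{-1/2}\sum_j\mathbf g_j$. The design consists of:

- the two atoms of Lemma 2, with $\lambda_0=\eta b/(4L^2)$;
- the atoms $a\mathbf g_j$, each with probability $k/n$;
- the atom $\bar{\mathbf g}$, with probability $\nu'q_0\eta b/L$.

The total probability is at most $3q_0+1/4$. The matrix $\boldsymbol\Sigma$ has rank $J+2$. It is the sum of $(a^2k/n)\sum_j\mathbf g_j\mathbf g_j^\top$ and a matrix of rank three and trace at most $3q_0$. Its first three eigenvalues are thus at most $3q_0+1/J\le\sigma_4$, and the others are at most $\sigma_{J+2}$. So the model belongs to $\mathcal P$.

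Since $\mathbf g_j\in V$ and $\mathbf g_j\perp\mathbf v_1$, we have $\mathbf g_j\perp\Pi_V\mathbf v_1$. Lemma 2 therefore handles $\lambda>\lambda_0$, and it remains to treat $\lambda\le\lambda_0$.

With probability at least $1-\nu'$, at most $\eta a\sqrt{Jk}$ observations fall at $\bar{\mathbf g}$. Let $n_j$ count the observations at $a\mathbf g_j$, and put
$$\Delta_j=\Delta(a\mathbf g_j),\qquad G_j(t)=\sum_{i:\mathbf x_i=a\mathbf g_j}(\tau-I\{\epsilon_i\le t\}).$$
Taking $\mathbf h=\mathbf g_j$ in (7), and using the linearity of $\Delta$, we get
$$G_j(\Delta_j)\le\eta\sqrt k+\frac{2n\lambda}{a^2}\Delta_j,\qquad\Delta(\bar{\mathbf g})=\frac1{a\sqrt J}\sum_j\Delta_j.\tag{8}$$

*Case 1.* Here $2n\lambda/a^2\le\eta k\le\theta k$. Call $j$ typical if $|n_j-k|\le k^{3/4}$. By Chernoff's bound, a given $j$ is atypical with probability at most $2e^{-\sqrt k/3}$, which is at most $\nu'/k$ for large $k_0$. So with probability at least $1-\nu'$ there are at most $J/k$ atypical indices.

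For typical $j$, define
$$T_j=\min\{t:G_j(t/\sqrt k)\le\sqrt k(\eta+\theta t_+)\}.$$
The set is a closed half-line, because $G_j$ is nonincreasing and right-continuous. Moreover $T_j\ge-\sqrt k$, because $G_j=\tau n_j>\eta\sqrt k$ to the left of $-1$. The $T_j$ do not depend on $\lambda$ or $V$, and they are independent given the covariates. By (8), $\sqrt k\Delta_j\ge T_j$.

Let $Z\sim N(0,\tau(1-\tau))$. Condition on $n_j$, and let $k\to\infty$ with $n_j$ typical. For fixed $t$, the central limit theorem shows that $G_j(t/\sqrt k)/\sqrt k$ converges in law to $Z-\theta t_++\tau t_-$. Therefore $T_j$ converges in law to
$$T_\infty=\frac{(Z-\eta)_+}{2\theta}-\frac{(Z-\eta)_-}{\tau}.$$
Since $2\theta<\tau$, this variable has positive mean at $\eta=0$. Fix $\eta>0$ small and $R$ large, depending only on $\tau$, so that $4c_1:=E\min(T_\infty,R)>0$.

For $k/2\le n_j\le2k$ and $t\ge4\eta/\tau$, Hoeffding's inequality gives $P(T_j\le-t\mid n_j)\le e^{-\tau^2t^2/16}$. The variables $\min(T_j,R)$ thus have uniformly bounded second moments. The convergence above holds along every sequence of typical counts, so for large $k_0$ their conditional means are all at least $3c_1$. For large $J_0$, Chebyshev's inequality now shows that, with conditional probability at least $1-\nu'$,
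$$\sum_{j\text{ typical}}\min(\sqrt k\Delta_j,R)\ge\sum_{j\text{ typical}}\min(T_j,R)\ge2c_1J.\tag{9}$$

Take $k_0\ge R^2$. Then (9) and the Cauchy–Schwarz inequality give $\sum_j\min(\Delta_j^2,1)\ge4c_1^2J/k$. Each atom $a\mathbf g_j$ has probability $1/(4J)$ and $1/k=8b$, so (2) yields $\mathcal E(\tilde{\boldsymbol\beta})\ge cb$.

For the risk there are two possibilities. If $\sum_{j\text{ atypical}}|\Delta_j|\ge c_1J/\sqrt k$, Cauchy–Schwarz over at most $J/k$ indices gives $\sum_j\Delta_j^2\ge c_1^2J$. Then $\mathcal R(\tilde{\boldsymbol\beta})\ge c_1^2/4$. Otherwise, (8) and (9) give
$$\Delta(\bar{\mathbf g})\ge c_1J/(a\sqrt{Jk})=2c_1L.$$
Either way the estimator is $(L,b)$-bad.

*Case 2.* Put $\Lambda=2n\lambda$, so that $\Lambda\le\eta\sqrt J/L\le\eta$. Every $j$ satisfies $\Delta_j\ge-\eta/\Lambda$. This is immediate if $\Delta_j\ge-1$. If $\Delta_j<-1$, it follows from (8) and $G_j(\Delta_j)\ge0$.

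Call $j$ special if $n_j=1$ and the error of that observation exceeds $n$. This event has probability $(1-1/n)^{n-1}(1-\tau-\theta)\ge(1-\tau)/4$. Resampling one observation changes the number of special indices by at most two, and changes it at all with probability at most $2J/n$. By the Efron–Stein inequality, that number has variance at most $4J$. For large $J_0$ it is therefore at least $(1-\tau)J/8$ with probability at least $1-\nu'$.

If some $\Delta_j\ge n$, the atom $\mathbf g_j$, of probability $1/n$, already gives $\mathcal E(\tilde{\boldsymbol\beta})\ge c$ and $\mathcal R(\tilde{\boldsymbol\beta})\ge1$. Otherwise every special $j$ has $G_j(\Delta_j)=\tau$, and (8) gives $\Delta_j\ge\tau/(2\Lambda)$. Summing over $j$,
$$\Delta(\bar{\mathbf g})\ge\sqrt J(\theta/4-\eta)/\Lambda\ge\eta\sqrt J/\Lambda\ge L.$$
So the estimator is $(L,b)$-bad.

In each case we have excluded at most four events of probability $\nu'$, none of which depends on $\lambda$ or $V$. □

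*Proof of Theorem 1.* Let $\mathbf U_2$ and $\mathbf D_2$ contain the remaining eigenvectors and eigenvalues of $\boldsymbol\Sigma$. With probability at least $1-3\nu$, the inequality in SEP holds, as does the one in MMP for $\mathbf B=\mathbf U_2$ and $\mathbf B=\mathbf U_2\mathbf D_2^{1/2}$. Condition on such an $\mathbf S$. We use the comparison vector from lemma 3 of Zhou et al. (2021),
$$\breve{\boldsymbol\beta}=\mathbf S\breve{\boldsymbol\alpha},\qquad\breve{\boldsymbol\alpha}=\mathbf S^\top\mathbf U_1(\mathbf U_1^\top\mathbf S\mathbf S^\top\mathbf U_1)^{-1}\mathbf U_1^\top\boldsymbol\beta_0.$$
It satisfies $\mathbf U_1^\top\breve{\boldsymbol\beta}=\mathbf U_1^\top\boldsymbol\beta_0$, and $\|\mathbf B^\top\breve{\boldsymbol\beta}\|^2\le4\kappa\|\mathbf B\|_F^2$ for both choices of $\mathbf B$. Hence $\|\breve{\boldsymbol\beta}\|\le2K$ and $\mathcal R(\breve{\boldsymbol\beta})\le2\sigma_{r+1}+8\kappa s_{r+1}$.

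Put $\mathbf h=\tilde{\boldsymbol\beta}-\breve{\boldsymbol\beta}$. By (2) and (5), $a_0PH_{\mathbf h}\le\{\mathcal E(\tilde{\boldsymbol\beta})+\mathcal E(\breve{\boldsymbol\beta})\}/2$. Comparing the objective (1) at the two vectors gives
$$\mathcal E(\tilde{\boldsymbol\beta})-\mathcal E(\breve{\boldsymbol\beta})+\lambda\|\tilde{\boldsymbol\beta}\|^2-\lambda\|\breve{\boldsymbol\beta}\|^2\le(P-P_n)\ell_{\mathbf h}\le W_{\lambda/4}+a_0PH_{\mathbf h}+\lambda\|\mathbf h\|^2/4.$$
It follows that
$$\mathcal E(\tilde{\boldsymbol\beta})+\lambda\|\tilde{\boldsymbol\beta}\|^2\le3\mathcal E(\breve{\boldsymbol\beta})+3\lambda\|\breve{\boldsymbol\beta}\|^2+2W_{\lambda/4}.$$

Choose $u\ge n^{-1/2}$ with $KA_n(u)+(A_n(u)/u)^2\le2B_n$. Then $A_n(u)^2/\lambda\le4B_n$. Since $W_{\lambda/4}\ge0$, Lemma 1 and Markov's inequality bound the right side by $CB_n$ with probability at least $1-\nu$. This gives $\mathcal E(\tilde{\boldsymbol\beta})\le CB_n$ and $\|\tilde{\boldsymbol\beta}\|\le CK$. Consequently $\Delta^2\le CK\min(\Delta^2,|\Delta|)$, and (2) bounds the risk.

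For $\lambda=1$, comparison with $\boldsymbol\beta=\mathbf 0$ gives $\|\tilde{\boldsymbol\beta}\|^2\le\|\tilde{\boldsymbol\beta}\|$, so $|\Delta|\le2$. □

*Proof of Theorem 2.* Let $l=\lfloor(p-s)/2\rfloor\ge p/5$, and take disjoint sets $\mathcal I_1,\mathcal I_2\subset\{s+1,\dots,p\}$ of size $l$. Put $\delta=(\nu\kappa)^{1/2}/5$. For $i=1,2$, let $\boldsymbol\zeta_i$ have independent symmetric entries $\pm\delta$ on $\mathcal I_i$ and zeros elsewhere. With $\mathbf e_j$ the coordinate vectors, set
$$\mathbf S=(\mathbf e_1+\boldsymbol\zeta_1,\ \mathbf e_2,\ \mathbf e_3+\boldsymbol\zeta_2,\ \mathbf e_4,\dots,\mathbf e_s),\qquad L^2=1+\delta^2l.$$
Then $\nu K^2/125\le L^2\le K^2$, and $\Pi_V\mathbf e_1=(\mathbf e_1+\boldsymbol\zeta_1)/L^2$ has norm $1/L$.

This matrix is admissible whenever the columns of $\mathbf U_1$ can be chosen in $V_0=\operatorname{span}(\mathbf e_1,\dots,\mathbf e_s)$. To see this, write $\mathbf S=\mathbf S_0+\mathbf Z$ with $\mathbf S_0=(\mathbf e_1,\dots,\mathbf e_s)$. Then $\mathbf U_1^\top\mathbf Z=0$ and
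$$\mathbf U_1^\top\mathbf S\mathbf S^\top=\mathbf U_1^\top+\mathbf U_1^\top\mathbf S_0\mathbf Z^\top.$$
So SEP holds with no error. MMP follows from $E\|\mathbf Z^\top\mathbf B\|_F^2\le\delta^2\|\mathbf B\|_F^2$ and Markov's inequality.

It suffices to give one model for each of the three terms of $b_n$ and to use the model for the largest term.

*The first term.* Apply Lemma 3 with $d=d_n-1$, $\varrho=\nu/125$ and the vectors $\mathbf e_1,\mathbf e_2,\mathbf e_4,\dots,\mathbf e_{d_n}$. The range of $\boldsymbol\Sigma$ lies in $V_0$, so $\mathbf S$ is admissible.

*The other two terms.* We specify a set $\mathcal I\subset\mathcal I_2$, weights $(\pi_j)_{j\in\mathcal I}$, a number $\omega$ and the true coefficient.

(i) For $\sigma_{r+5}$, take $\mathcal I=\{j_0\}$, $\pi_{j_0}=q_0\sigma_{r+5}$, $\omega=1/4$ and $\boldsymbol\beta_0=(\mathbf e_1+\mathbf e_3+\mathbf e_{j_0})/2$.

(ii) For $\kappa s_{r+5}$, take $\mathcal I=\mathcal I_2$, the weights $q_0\sigma_{r+5},\dots,q_0\sigma_{r+4+l}$, $\omega=\delta/4$ and $\boldsymbol\beta_0=(\mathbf e_1+\mathbf e_3)/2$.

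Put $\bar\pi=\sum_j\pi_j\le q_0$ and $b=\bar\pi\omega^2$. In (i), $b\ge c\sigma_{r+5}$. In (ii), $b\ge c\kappa s_{r+5}$, because $l\ge p/5$. We may assume $nb\ge1024/(\tau^2\nu')$, since otherwise the first term of $b_n$ is at least $cb$. The design consists of:

- the atoms of Lemma 2, with $\mathbf v_1=\mathbf e_1$, $\mathbf v_2=\mathbf e_2$ and $\lambda_0=\tau b/(64L^2)$;
- the atom $\mathbf e_3$, with probability $q_0$;
- the atom $\mathbf e_4$, with probability $\nu'q_0\tau b/(128L)$;
- the paired atoms $(\omega/L)\mathbf e_4\pm\mathbf e_j/2$ for $j\in\mathcal I$, each with probability $\pi_j/2$.

So far $\boldsymbol\Sigma$ is block diagonal. It has a $4\times4$ block of trace at most $5q_0$, and diagonal entries $\pi_j/4$ for $j\in\mathcal I$. Let $r_0\le4$ be the number of eigenvalues of the block that are at least $\pi^*=q_0\sigma_{r+5}$. Add the $r-r_0$ atoms $\mathbf e_5,\dots,\mathbf e_{4+r-r_0}$, each with probability $\pi^*$. The total probability is at most $6q_0$.

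Exactly $r$ eigenvalues are now at least $\pi^*$, and their eigenvectors lie in $V_0$, so $\mathbf S$ is admissible. The four eigenvalues of the block are at most $\sigma_4$. The added ones, at most $r$ in number, are at most $\sigma_{r+5}$. The others are bounded by $\sigma_{r+5},\sigma_{r+6},\dots$ in turn. Hence the model belongs to $\mathcal P$.

Lemma 2 handles $\lambda>\lambda_0$, so let $\lambda\le\lambda_0$. If $|\tilde\beta_3-1/2|>1/8$ or $\tilde\beta_4>L/4$, the atom $\mathbf e_3$ or $\mathbf e_4$ shows that the estimator is $(L,b)$-bad. Suppose that neither holds.

Membership in $V$ forces $\tilde\beta_j=\zeta_{2j}\tilde\beta_3$ for $j\in\mathcal I_2$. In both (i) and (ii), an observation at a paired atom therefore satisfies
$$\Delta(\mathbf x_i)=\omega\tilde\beta_4/L+\chi_i\omega',\qquad 3\omega/4\le\omega'\le5\omega/4.$$
Here $\chi_i$ is the sign of the $j$th coordinate of $\mathbf x_i$, multiplied by $-1$ in (i) and by the sign of $\zeta_{2j}$ in (ii). Given $\mathbf S$, it is symmetric and independent of $\epsilon_i$. The display implies $\Delta(\mathbf x_i)\le\omega(\chi_i+1/2)$.

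Let $\Gamma$ be the sum of $\tau-I\{\epsilon_i\le\omega(\chi_i+1/2)\}$ over the observations at paired atoms. It does not depend on $\lambda$. By (6),
$$E[\Gamma|\mathbf S]=n\bar\pi\omega(\tau-3\theta)/4\ge n\bar\pi\omega\tau/16,\qquad\operatorname{Var}(\Gamma|\mathbf S)\le n\bar\pi.$$
With probability at least $1-2\nu'$, we have $\Gamma\ge n\bar\pi\omega\tau/32$, and the number $m$ of observations at $\mathbf e_4$ is at most $\tau nb/(128L)$. On this event, (7) with $\mathbf h=\mathbf e_4$ gives
$$\frac{3\tau nb}{128L}\le\frac\omega L\Gamma-m\le2n\lambda\tilde\beta_4\le\frac{n\lambda_0L}2=\frac{\tau nb}{128L}.$$
This contradiction proves (3).

*Comparison with $B_n$.* Assume (4) and take $u^2=\max\{1,(d_n+1)/K^2\}/n$. If $d_n=s$, then $N(u^2)\le d_n$. If $d_n<s$, then $u^2>\sigma_{d_n+1}$, so
$$N(u^2)\le d_n+s_{d_n+1}/u^2\le(1+C_0)d_n.$$
Thus $KA_n(u)+(A_n(u)/u)^2$ is at most a constant times $(d_n+K\sqrt{d_n})/n$. Also $\sigma_{r+1}\le C_0\sigma_{r+5}$ and $s_{r+1}\le(4C_0+1)s_{r+5}$. So $B_n/b_n$ is bounded in terms of $C_0$. □

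*Proof of Theorem 3.* (a) Let $\mathbf v_2,\dots,\mathbf v_d$ be an orthonormal basis of the fixed subspace. On its orthogonal complement, $E\Pi_V$ has trace at most $s-d+1$. Some unit vector $\mathbf v_1$ in that complement therefore satisfies
$$E\|\Pi_V\mathbf v_1\|^2\le(s-d+1)/(p-d+1)\le s/p.$$
With $L^2=\max(1,\nu K_0^2/2)$, we have $\|\Pi_V\mathbf v_1\|\le1/L$ with probability at least $1-\nu/2$. Apply Lemma 3 with $\varrho=\nu/2$.

(b) Let $\mathbf v_j=\mathbf e_j$ for $2\le j\le d$, and let $\mathbf v_1$ be a unit vector with equal entries on the other $p-d+1$ coordinates. Every coordinate subspace $V$ of dimension at most $s$ has $\|\Pi_V\mathbf v_1\|^2\le2s/p$. Take the model of Lemma 3 with $L^2=K_0^2/2$ and $\varrho=1/2$. Since $r\ge\operatorname{rank}\boldsymbol\Sigma$, the inequality in SEP forces $\mathbf S^\top\mathbf e_j\ne\mathbf 0$ for $2\le j\le d'$. These vectors thus lie in $V$, and the lemma applies. □

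**Remark 1.** The infima in (3) are taken after the data are seen. The lower bounds therefore cover cross-validation, and even a choice of $\lambda$ that uses $\boldsymbol\beta_0$. Case 2 of Lemma 3 also explains the restriction $u\ge n^{-1/2}$ in $B_n$. That restriction produces the term $K\sqrt{d_n}/n$, which is attained when the errors have no moment bound.

**Remark 2.** The second factor $K$ is due to the check loss. Suppose that (4) holds, $K^2\le d_n\le r$ and $\operatorname{rank}\boldsymbol\Sigma\le r$. On the event for $\mathbf S$ used in Theorem 1, the model is linear in $\Pi_V\mathbf x$ with a coefficient of norm at most $2K$. For conditionally centred errors of bounded variance and $\lambda\ge1/n$, theorem 1 of Mourtada and Rosasco (2022) then bounds the expected risk of the least squares version of (1) by a constant times $\lambda K^2+N(\lambda)/n$. This is $O(d_n/n)$ at $\lambda=(d_n+1)/(nK^2)$.

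For the check loss, the lower bound is of order $\min(Kd_n/n,1)$. Heavy tails do not account for the difference. Case 1 of Lemma 3 uses neither $J>L^2$ nor the location of the third piece of (6), which can be moved to $(1,2]$.

**Remark 3.** There are two simple remedies. First, clipping the predictions to $[-1,1]$ gives squared error at most $CB_n$. This follows from Theorem 1, (2) and $\min(\Delta^2,4)\le2\min(\Delta^2,|\Delta|)$.

Second, suppose that $\operatorname{rank}\boldsymbol\Sigma\le r$, as in Theorem 3 with $r\ge d$, and that $\mathbf S$ is independent of the sample and satisfies the inequality in SEP. The features $(2/3)^{1/2}\mathbf S^\top\mathbf x$ have norm at most one and second-moment eigenvalues at most $\sigma_j$. The conditional quantile is linear in them, with a coefficient of norm $(3/2)^{1/2}\|\breve{\boldsymbol\alpha}\|\le\sqrt3$. The proof of Theorem 1 then applies to the penalty $\|\boldsymbol\alpha\|^2$, with $K=1$ and no approximation term. In such models the whole dependence on $p$ comes from penalizing $\|\mathbf S\boldsymbol\alpha\|^2$.

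## 3 | EXAMPLES

**One covariate is kept.** Let $\mathbf S=\operatorname{diag}(1,\mathbf G)$, where $\mathbf G$ is a $(p-1)\times(s-1)$ Gaussian projection. Since $\mathbf S\mathbf S^\top-\mathbf I=\operatorname{diag}(0,\mathbf G\mathbf G^\top-\mathbf I)$, this matrix inherits SEP and MMP from $\mathbf G$. For $r=4$ and $s\ge C$, one can take $\kappa\asymp1/s$ (Wang et al., 2018), so $K^2\asymp p/s$.

Let $\sigma_1=\dots=\sigma_4=1/4$, $n\ge8$ and $p\ge2s$. Then $B_n\asymp(p/s)^{1/2}/n$. Theorem 1 and Theorem 3(a) with $d=2$ show that the worst-case risk of this particular projection, optimally tuned, is of order
$$\min\{p/(ns),1\}.$$
Theorem 1 with $\mathbf S=\mathbf I$ and $r=p$ gives $O(1/n)$ for the unprojected estimator. The lower bound here uses only Lemma 2, which needs nothing of the errors beyond (A′). For $\tau=1/2$ they can be standard normal.

**Polynomial decay.** Let $\sigma_j$ be a fixed multiple of $j^{-\gamma}$ with $\gamma>1$. Assume the conditions of Theorem 2 and $s\ge n^{1/\gamma}$. Then (4) holds and
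$$d_n\asymp\min\{n^{1/\gamma},(nK^2)^{1/(\gamma+1)}\}.$$
The worst-case risk over admissible projections is therefore of order
$$\min\Big\{1,\ K^{\frac{\gamma+3}{\gamma+1}}n^{-\frac\gamma{\gamma+1}}+K^2n^{-1+\frac1{2\gamma}}+Kr^{-\gamma}(1+\kappa r)\Big\}.$$
The usual rate $n^{-\gamma/(\gamma+1)}$ is lost as soon as $K\to\infty$. For $\gamma=2$, no tuning is uniformly consistent once $K^2\ge n^{3/4}$, although the stochastic part of $B_n$ tends to zero whenever $K^2=o(n^{3/2})$.

## 4 | CONCLUSION

Under the local density condition and the dimension conditions of Theorem 2, we have determined the worst-case excess loss and risk of projected quantile ridge regression over admissible projections, for regular spectra. Apart from truncation at $s$ and the trivial constant bound, the expression of Zhou et al. (2021) cannot be improved for the excess loss. For the squared error it must be multiplied by $K$.

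The lower bounds concern the estimator (1). They are not minimax bounds over all procedures, and they do not apply to a Gaussian projection of all the covariates. We have not determined the exact order for spectra that violate (4), or for error densities that are required to be smooth at zero.

## REFERENCES

Alquier, P., Cottet, V., & Lecué, G. (2019). Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. *The Annals of Statistics*, *47*, 2117–2144.

Chinot, G., Lecué, G., & Lerasle, M. (2020). Robust statistical learning with Lipschitz and convex loss functions. *Probability Theory and Related Fields*, *176*, 897–940.

Della Vecchia, A., De Vito, E., & Rosasco, L. (2022). Regularized ERM on random subspaces. arXiv:2212.01866.

Epperly, E. N., & Webber, R. J. (2026). Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096.

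Kacham, P., & Woodruff, D. P. (2022). Sketching algorithms and lower bounds for ridge regression. arXiv:2204.06653.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *The Annals of Statistics*, *26*, 755–770.

Lacotte, J., & Pilanci, M. (2020). Adaptive and oblivious randomized subspace methods for high-dimensional optimization: Sharp analysis and lower bounds. arXiv:2012.07054.

Ledoux, M., & Talagrand, M. (1991). *Probability in Banach Spaces*. Berlin: Springer.

Liang, T., Rakhlin, A., & Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. In *Proceedings of the 28th Conference on Learning Theory*.

Maillard, O.-A., & Munos, R. (2012). Linear regression with random projections. *Journal of Machine Learning Research*, *13*, 2735–2772.

Mourtada, J., & Rosasco, L. (2022). An elementary analysis of ridge regression with random design. arXiv:2203.08564.

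Neyman, J., & Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica*, *16*, 1–32.

Shamir, O. (2015). The sample complexity of learning linear predictors with the squared loss. *Journal of Machine Learning Research*, *16*, 3475–3486.

Slawski, M. (2018). On principal components regression, random projections, and column subsampling. *Electronic Journal of Statistics*, *12*, 3673–3712.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *The Annals of Statistics*, *9*, 1135–1151.

Steinwart, I., & Christmann, A. (2011). Estimating conditional quantiles with the help of the pinball loss. *Bernoulli*, *17*, 211–225.

Vaškevičius, T., & Zhivotovskiy, N. (2023). Suboptimality of constrained least squares and improvements via non-linear predictors. *Bernoulli*, *29*, 473–495.

Wang, S., Gittens, A., & Mahoney, M. W. (2018). Sketched ridge regression: Optimization perspective, statistical perspective, and model averaging. *Journal of Machine Learning Research*, *18*, 1–50.

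Zhou, Y., Liang, J., Hu, Y., & Lian, H. (2021). Random projections for quantile ridge regression. *Stat*, *10*(1), e386.
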